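\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hA}{\widehat{A}}

\begin{document}

\title{\bf A finite-sample Aitken theorem for Bayesian Federated Inference in Gaussian linear models with heterogeneous centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian Federated Inference (BFI) combines regression estimates from different centers by weighting them with their estimated precisions. It is known to be efficient when a fixed number of centers all become large. In applications the centers are small, there may be many of them, and heterogeneity adds parameters to the model. We give a finite-sample theory for the Gaussian linear model with unknown center-specific variances, assuming that every center has at least $\nu\geq5$ residual degrees of freedom. After a correction of the local variance estimates, the covariance matrix of the BFI estimator is at most $(\nu-2)/(\nu-4)$ times that of the optimal estimator which uses the combined data and the true variances. This holds for any number of centers, any number of parameters and all design matrices of full combined rank. The constant is the smallest possible among conditionally unbiased linear combinations of the local estimates with weights based on the local variance estimates. No estimator, even one based on the combined data, can guarantee a constant below $(\nu+1)/(\nu-1)$. Under the same assumptions, the corrected BFI interval with a $t_{\nu-4}$ quantile has at least its nominal coverage at every level. The proofs are in the appendices.
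\end{abstract}

\section{Introduction}
A regression model that is too large for the data of one medical center can often be estimated if several centers collaborate. Bayesian Federated Inference (BFI) makes this possible without moving individual records: every center reports a local estimate and a curvature matrix once, and a central server computes a matrix-weighted average \cite{JPC1}. Jonker, Pazira and Coolen \cite{JPC2} extended the method to heterogeneous centers and proved that it is asymptotically efficient when some parameters are center-specific. In their proof the number of centers and the number of parameters are fixed, and all local sample sizes tend to infinity. The method is intended, however, for small centers, and each center-specific parameter makes the dimension grow with the number of centers. For this situation its accuracy has been assessed by simulation \cite{JPC2,MCJ}. It is therefore important to know how much information can be lost at the actual sample sizes, whether the loss accumulates over centers and parameters, and whether the reported intervals are reliable.

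In the Gaussian linear model, which is the model of the data analysis in \cite{JPC2}, BFI is generalized least squares with estimated weights. Aitken's theorem identifies the optimal estimator when the variances are known. The cost of estimating them is a classical problem, which has mostly been studied in two limits. Meier \cite{Meier} gave an expansion for large groups. For many small groups with a common mean, Cochran \cite{Cochran} found the limiting variance inflation $(\nu-2)/(\nu-4)$, where $\nu$ is the number of degrees of freedom per group; the estimator of Bartlett \cite{Bartlett} and Neyman and Scott \cite{NS} reduces this to $(\nu+1)/(\nu-1)$. Limit theorems for regression with many groups and a fixed number of parameters are given in \cite{FR,CC}. For finitely many groups, Cochran and Carroll \cite{CochranCarroll} used sampling experiments.

Fewer results hold in finite samples. For a common mean, there are conditions under which the weighted average improves on each separate group \cite{GD,NH}. For general designs, Kariya \cite{Kariya} and Kurata and Kariya \cite{KK} obtained covariance bounds of Kantorovich type. These depend on the largest and smallest relative errors of the weights, and diverge as the number of groups increases. Exact intervals for a common mean can be built from the separate $t$ statistics \cite{Fairweather,JK}, and conservative $t$ intervals are known for a difference of means, where no weights are estimated \cite{MB}. For the Wald statistic with estimated weights, the standard methods are approximations \cite{Welch,KR}.

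In this paper we prove three results for the Gaussian linear model with at least five residual degrees of freedom per center. First, with suitably scaled weights, the limit for many centers is an upper bound in every finite sample, for every design and every linear combination of the parameters. Second, the corresponding Wald statistic is stochastically smaller in absolute value than a Student variable. Third, the variance guarantee is exactly optimal among weighting rules, and no estimator has a better guarantee than BFI would have with three more degrees of freedom per center. None of the bounds depends on the number of centers, the dimension, the conditioning of the designs or the ratios of the variances. The two constants are the classical ones. To our knowledge, the uniform finite-sample bounds are new.

The paper has the following structure. Section \ref{sec:frame} defines the estimator and Section \ref{sec:het} describes the types of heterogeneity that are covered. The results are stated in Section \ref{sec:perf} and discussed in Section \ref{sec:disc}. Four appendices contain the proofs.

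\section{The BFI framework for linear regression}
\label{sec:frame}
There are $L$ centers. The $n_\ell$ outcomes in center $\ell$ satisfy
\begin{equation}
y_\ell=X_\ell\beta+\sigma_\ell\varepsilon_\ell,\qquad \ell=1,\ldots,L,
\label{eq:model}
\end{equation}
with independent standard Gaussian vectors $\varepsilon_\ell$. The vector $\beta\in\mathbb{R}^d$ contains all regression parameters, shared or not, and the $\sigma_\ell>0$ are unknown. The matrices $X_\ell$ are fixed and have ranks $r_\ell\geq1$. A single center need not identify $\beta$; we only assume that $\sum_\ell X_\ell^tX_\ell$ is invertible. Write
\[
\nu_\ell=n_\ell-r_\ell,\qquad \nu=\min_\ell\nu_\ell,\qquad
\cI_\ell=\sigma_\ell^{-2}X_\ell^tX_\ell,\qquad \cI=\sum_{\ell=1}^L\cI_\ell .
\]
With the combined data and known variances one would use the Aitken estimator $\hb_{\rm or}$. Its covariance matrix $\cI^{-1}$ is the smallest among unbiased estimators. Matrices are compared in the positive semidefinite order, denoted by $\preceq$.

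Let $\hb_\ell$ be any least squares solution in center $\ell$ and $S_\ell$ the residual sum of squares. For constants $w_\ell>0$ define
\begin{equation}
\hA_\ell=\frac{w_\ell}{S_\ell}X_\ell^tX_\ell,\qquad
\hA=\sum_{\ell=1}^L\hA_\ell,\qquad
\hb=\hA^{-1}\sum_{\ell=1}^L\hA_\ell\hb_\ell .
\label{eq:bfi}
\end{equation}
With flat priors for the regression parameters and for $\log\sigma_\ell$, the local maximum a posteriori estimate of $\sigma_\ell^2$ is $S_\ell/n_\ell$, and the mixed second derivatives of the log posterior vanish at the maximum. So the BFI estimator of \cite{JPC2} with flat priors is (\ref{eq:bfi}) with $w_\ell=n_\ell$. We call this the {\em original} estimator. The {\em corrected} estimator is (\ref{eq:bfi}) with
\[
w_\ell=\nu_\ell-4 .
\]
It is the BFI estimator for a local prior density of $\log\sigma_\ell$ proportional to $\sigma_\ell^{r_\ell+4}$. The server can compute it by rescaling the matrices it has already received.

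\section{Heterogeneity across centers}
\label{sec:het}
The six types of heterogeneity in \cite{JPC2} are special cases of (\ref{eq:model}).
\begin{enumerate}
\item Population characteristics may differ arbitrarily, because we condition on the covariates.
\item A center-specific intercept is a column that is zero outside one center.
\item The same holds for a center-specific regression coefficient.
\item The error variances are center-specific by assumption.
\item A cluster effect is a column that is zero outside one cluster. Clusters may overlap.
\item A center-level covariate is a column that is constant within each center.
\end{enumerate}
For types 2, 3 and 5, the block formulas in \cite{JPC2} maximize the same quadratic function as (\ref{eq:bfi}) when the priors are flat. For type 6, formula (\ref{eq:bfi}) replaces the separate regression of the local intercepts that was proposed there.

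These choices can make $d$ much larger than any $n_\ell$. They do not change $\nu_\ell$, which is determined by the model that is fitted locally.

\section{Finite-sample performance of the BFI methodology}
\label{sec:perf}

\subsection{The covariance matrix}
\begin{theorem}
\label{th:cov}
Assume model (\ref{eq:model}) with $\nu\geq5$. The corrected BFI estimator is unbiased and
\begin{equation}
\Cov(\hb)\;\preceq\;\Big(\sum_{\ell=1}^L\frac{\nu_\ell-4}{\nu_\ell-2}\,\cI_\ell\Big)^{-1}
\;\preceq\;\frac{\nu-2}{\nu-4}\,\cI^{-1}.
\label{eq:main}
\end{equation}
If every center is replaced by $N$ independent centers with the same $X_\ell$ and $\sigma_\ell$, then $N\Cov(\hb)$ converges, as $N\to\infty$, to the middle matrix in (\ref{eq:main}).
\end{theorem}

Not knowing the variance of center $\ell$ thus costs at most a fraction $2/(\nu_\ell-2)$ of the information of that center. The bound applies to shared parameters, center-specific parameters and predicted means alike. It also implies that $\Cov(\hb)$ is at most $(\nu-2)/(\nu-4)$ times the covariance matrix of any unbiased estimator based on the combined data.

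\begin{corollary}
\label{cor}
Assume model (\ref{eq:model}) with $\nu\geq5$. Put $\gamma=(\nu-2)/(\nu-4)$ for the corrected estimator and $\gamma=\max_\ell n_\ell/(\nu_\ell-4)$ for the original estimator. Then
\[
\E\,(\hb-\hb_{\rm or})(\hb-\hb_{\rm or})^t\preceq(\gamma-1)\,\cI^{-1}.
\]
Along any sequence of models with $\gamma\to1$ and any vectors $c\neq0$, the ratio $c^t\hA^{-1}c/c^t\cI^{-1}c$ tends to one in probability and
$c^t(\hb-\beta)/(c^t\hA^{-1}c)^{1/2}\leadsto\mathcal N(0,1)$. No condition on the growth of $L$ or $d$ is needed.
\end{corollary}

\subsection{Credible intervals and checks for heterogeneity}
The BFI interval for $c^t\beta$ is $c^t\hb\pm\xi_\alpha(c^t\hA^{-1}c)^{1/2}$, with $\xi_\alpha$ the upper $\alpha$-quantile of the standard Gaussian distribution function $\Phi$. A center that underestimates its variance receives too much weight and also makes this interval shorter. The effect does not average out. If all centers have $n$ individuals and $\nu\geq5$ degrees of freedom and are replicated as in Theorem \ref{th:cov}, the coverage of the original interval tends to
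\begin{equation}
2\Phi\Big(\xi_\alpha\sqrt{(\nu-4)/n}\Big)-1\;<\;1-2\alpha ,
\label{eq:under}
\end{equation}
see Appendix II.B. The next theorem gives intervals that are valid in every finite sample. For a $q\times d$ matrix $C$ of rank $q$, let
\[
W=(\hb-\beta)^tC^t\big(C\hA^{-1}C^t\big)^{-1}C(\hb-\beta).
\]

\begin{theorem}
\label{th:int}
Assume model (\ref{eq:model}) with $\nu\geq5$, and use the corrected estimator.
\begin{enumerate}
\item[(a)] For $q=1,2$ and every $s>0$, $\Prob(W/q>s)\leq\Prob(F_{q,\nu-4}>s)$. In particular, for every $c\neq0$ and $0<\alpha<1/2$, the interval
\[
c^t\hb\;\pm\;t_{\nu-4,\alpha}\,\big(c^t\hA^{-1}c\big)^{1/2}
\]
contains $c^t\beta$ with probability at least $1-2\alpha$. Here $t_{\nu-4,\alpha}$ is the upper $\alpha$-quantile of the $t_{\nu-4}$ distribution.
\item[(b)] For every $q$ and every nonnegative, nondecreasing, convex function $f$,
\[
\E f(W)\leq\max_\ell\E f(W_\ell),\qquad W_\ell=(\nu_\ell-4)\,\chi^2_q/\chi^2_{\nu_\ell-2},
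\]
where the two chi-square variables are independent.
\item[(c)] $\Cov(\hb)\preceq\E\hA^{-1}\preceq\frac{\nu}{\nu-4}\,\cI^{-1}$.
\end{enumerate}
\end{theorem}

By (c), the root mean square length of the interval is at most $(t_{\nu-4,\alpha}/\xi_\alpha)\sqrt{\nu/(\nu-4)}$ times the length of the interval for known variances. Part (a) applies, for example, to the difference between the intercepts of two centers. Part (b) gives joint tests, such as a test for equality of all intercepts. By Markov's inequality with $f(x)=(x-a)_+$, the critical value $a+\alpha^{-1}\max_\ell\E(W_\ell-a)_+$ has level at most $\alpha$ for every $a$, and it can be minimized over $a$.

\subsection{Comparison with other estimators}
A {\em weighting rule} is an estimator $\sum_\ell H_\ell X_\ell^ty_\ell$ with $\sum_\ell H_\ell X_\ell^tX_\ell=I$, where the matrices $H_\ell$ may depend in any way on the designs and on $S_1,\ldots,S_L$. These are the linear unbiased estimators of the Gauss--Markov theorem, with coefficients that may use the variance estimates of all centers.

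Let $\Gamma_{\rm all}(\nu)$ be the infimum of the constants $\Gamma$ with the following property: for every collection of designs with all $\nu_\ell\geq\nu$, some estimator based on the combined data has mean squared error matrix $\preceq\Gamma\,\cI^{-1}$ for all $\beta,\sigma_1,\ldots,\sigma_L$. Define $\Gamma_{\rm wt}(\nu)$ in the same way for weighting rules.

\begin{theorem}
\label{th:low}
In model (\ref{eq:model}),
\[
\Gamma_{\rm wt}(\nu)=\frac{\nu-2}{\nu-4}\quad\mbox{for }\nu\geq5,\qquad
\Gamma_{\rm wt}(\nu)=\infty\quad\mbox{for }1\leq\nu\leq4 .
\]
Moreover, $\Gamma_{\rm all}(1)=\infty$ and, for $\nu\geq2$,
\[
\frac{\nu+1}{\nu-1}=\Gamma_{\rm wt}(\nu+3)\;\leq\;\Gamma_{\rm all}(\nu)\;\leq\;\Gamma_{\rm wt}(\nu).
\]
\end{theorem}

So the corrected BFI estimator is exactly minimax among weighting rules for this criterion, and five degrees of freedom are necessary and sufficient for such a rule to have a uniform guarantee. Among all estimators, the best constant is $1+2/\nu+O(\nu^{-2})$.

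Table \ref{tab} evaluates the formulas for a local model with five parameters. The last two rows correspond to the smallest and largest hospitals in the example of \cite{JPC2}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$&$\nu$&BFI guarantee&Lower bound for&Limiting coverage of&$t_{\nu-4,0.025}$\\
&&(Theorem \ref{th:cov})&all estimators&original 95\% interval&\\
\hline
15&10&1.333&1.222&78\%&2.45\\
25&20&1.125&1.105&88\%&2.12\\
36&31&1.074&1.067&91\%&2.05\\
52&47&1.047&1.043&93\%&2.02\\
\hline
\end{tabular}
\caption{Worst-case variance inflation relative to known variances, the coverage (\ref{eq:under}), and the quantile in Theorem \ref{th:int}, for centers of size $n$.}
\label{tab}
\end{table}

\subsection{Gaussian priors}
\label{sec:prior}
Suppose that $\beta\sim\mathcal N(0,\Lambda^{-1})$ and that the server adds $\Lambda$ to $\hA$. Theorem \ref{th:int} and the inequalities (\ref{eq:main}) remain true, with $\Cov(\hb)$ read as the Bayes mean squared error matrix and with $\Lambda$ added to each total information matrix. Probabilities then refer to the joint distribution of $\beta$ and the data, for fixed $\sigma_1,\ldots,\sigma_L$. The prior acts as one more center, whose variance is known; see the end of Appendix III.

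\section{Discussion}
\label{sec:disc}
In the Gaussian linear model, the relative cost of BFI with center-specific variances can be bounded using one number, the smallest local residual degrees of freedom. Adding centers or center-specific parameters may change the available information $\cI$, but it does not increase the bound on the fraction that is lost, as long as this number does not decrease. In practice we suggest estimating $\sigma_\ell^2$ by $S_\ell/(\nu_\ell-4)$ and using the $t_{\nu-4}$ quantile. No additional communication is required.

The results have several limits. The proofs use that local estimates and residual sums of squares are independent, so they do not cover logistic regression or non-Gaussian errors. Random center effects with an unknown variance are not covered either. The intervals are conservative, and we do not claim that the quantile is the smallest valid one.

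We have not determined $\Gamma_{\rm all}(\nu)$ exactly, nor whether it is finite for $\nu=2,3,4$. To improve on $\Gamma_{\rm wt}$, an estimator must leave the class of weighting rules, as the Bartlett--Neyman--Scott estimator does by using the discrepancies between the local estimates. The local summaries are sufficient statistics, so such an estimator could still be computed in a single round.

\section*{Appendix I: Representation of the BFI estimator}
The columns of the matrix $O_\ell$ are an orthonormal basis of the column space of $X_\ell$. Put
\[
B_\ell=\sigma_\ell^{-1}O_\ell^tX_\ell,\qquad e_\ell=O_\ell^t\varepsilon_\ell,\qquad
u_\ell=w_\ell\sigma_\ell^2/S_\ell,\qquad g_\ell=1/u_\ell .
\]
Then $B_\ell$ has full row rank, $B_\ell^tB_\ell=\cI_\ell$, $e_\ell$ is standard Gaussian and $g_\ell\sim\chi^2_{\nu_\ell}/w_\ell$. All $e_\ell$ and $u_\ell$ are independent, and
\begin{equation}
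\hA=A(u):=\sum_\ell u_\ell B_\ell^tB_\ell,\qquad
\hb-\beta=A(u)^{-1}\sum_\ell u_\ell B_\ell^te_\ell .
\label{eq:rep}
\end{equation}
For $\nu_\ell\geq5$ we have $\E g_\ell=\nu_\ell/w_\ell$ and $\E u_\ell=w_\ell/(\nu_\ell-2)$. Let $u_\ell^*$ have the size-biased distribution of $u_\ell$, so that $\E\varphi(u_\ell^*)=\E[u_\ell\varphi(u_\ell)]/\E u_\ell$. From the chi-square density,
\[
u_\ell^*\sim w_\ell/\chi^2_{\nu_\ell-2},\qquad \E u_\ell^*=w_\ell/(\nu_\ell-4).
\]

Fix $c\in\mathbb{R}^d$. In analogy with electrical networks, call $a=(a_1,\ldots,a_L)$ a {\em flow} if $\sum_\ell B_\ell^ta_\ell=c$. Define
\[
F(u)=c^tA(u)^{-1}c,\qquad j_\ell=u_\ell B_\ell A(u)^{-1}c .
\]
Then $j$ is a flow and $c^t(\hb-\beta)=\sum_\ell j_\ell^te_\ell$. Given $u$, this error is Gaussian with mean zero and variance $\sum_\ell|j_\ell|^2$. For every flow $a$,
\begin{equation}
\sum_\ell g_\ell\,a_\ell^tj_\ell=F,\qquad\mbox{and hence}\qquad
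\sum_\ell g_\ell|a_\ell|^2=F+\sum_\ell g_\ell|a_\ell-j_\ell|^2 .
\label{eq:flow}
\end{equation}
So $F$ is the minimum of $\sum_\ell g_\ell|a_\ell|^2$ over flows. In particular, {\em $F$ is concave in $g$}. Dually, for a matrix $C$ of full row rank,
\begin{equation}
v^t\big(CA(u)^{-1}C^t\big)^{-1}v=\min\Big\{\sum_\ell u_\ell|B_\ell h|^2:\;Ch=v\Big\},
\label{eq:dual}
\end{equation}
so {\em $(CA(u)^{-1}C^t)^{-1}$ is concave in $u$}. Both facts are standard; see \cite{SH,Pukelsheim}. For any fixed flow $a$, (\ref{eq:flow}) gives
\begin{equation}
|j_\ell|^2\leq u_\ell F\leq|a_\ell|^2+u_\ell\sum_{k\neq\ell}g_k|a_k|^2 .
\label{eq:integrable}
\end{equation}
Thus $F$ and $|j_\ell|^2$ are integrable, and $\hb$ is unbiased with finite covariance.

Finally, let $D\geq0$ be nonincreasing and $\varphi\geq0$ nondecreasing. Chebyshev's covariance inequality, applied to $u_\ell^*$, gives
\begin{equation}
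\E\big[u_\ell D(u_\ell)\varphi(u_\ell)\big]\leq\E\big[u_\ell D(u_\ell)\big]\;\E\varphi(u_\ell^*).
\label{eq:cheb}
\end{equation}
Inequalities of this kind have been used for the common mean problem in \cite{Bhattacharya}.

\section*{Appendix II: Derivation of the covariance bounds}
For the corrected weights put
\[
\kappa_\ell=\frac{\nu_\ell-4}{\nu_\ell-2}=\E u_\ell=\E u_\ell^2,\qquad
\delta_\ell=\frac{2}{\nu_\ell-4},\qquad
P_\ell=u_\ell B_\ell A(u)^{-1}B_\ell^t .
\]
The leverage matrix $P_\ell$ is positive definite and $P_\ell\preceq I$. Define
\[
\bar j_\ell=\E j_\ell,\qquad p_\ell=\E[P_\ell j_\ell],\qquad Q_\ell=\E[j_\ell^tP_\ell j_\ell].
\]

\subsection*{Appendix II.A: An inequality for the leverage matrix}
\begin{lemma}
\label{lem:lev}
For the corrected weights and $\nu\geq5$, we have $\bar j_\ell^{\,t}p_\ell\leq\frac43Q_\ell$ for every $\ell$.
\end{lemma}

\begin{proof}
Write $P=P_\ell$, $\bar P=\E P$ and $\theta=5/3$. We first show that
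\begin{equation}
\E P^{-1}\preceq\theta^2\bar P^{-1}.
\label{eq:stable}
\end{equation}
By (\ref{eq:dual}) with $C=B_\ell$,
\[
P^{-1}=I+K(u)/u_\ell,\qquad\mbox{where}\quad
v^tK(u)v=\min\Big\{\sum_{k\neq\ell}u_k|B_kh|^2:\;B_\ell h=v\Big\}.
\]
The matrix $K(u)$ does not depend on $u_\ell$. It is positive semidefinite, and it is concave, nondecreasing and homogeneous of degree one in $u$. Put $u_k^+=\E u_k$ and $u_k^-=1/\E g_k$, so that $u_k^+/u_k^-=\nu_k/(\nu_k-2)\leq\theta$. With $K^-=K(u^-)$, independence and Jensen's inequality give
\[
\E P^{-1}\preceq I+K(u^+)/u_\ell^-\preceq\theta^2\big(I+K^-/u_\ell^+\big).
\]
On the other hand, $v^tPv$ equals $u_\ell$ times the function $F$ for the vector $c=B_\ell^tv$. It is therefore concave in $(g_k)_{k\neq\ell}$, which gives $\E[P\,|\,u_\ell]\preceq(I+K^-/u_\ell)^{-1}$. The last matrix is concave in $u_\ell$, as is seen by diagonalizing $K^-$. Hence $\bar P\preceq(I+K^-/u_\ell^+)^{-1}$, and (\ref{eq:stable}) follows.

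Now write $p=p_\ell$, $\mu=\bar P^{-1}p$ and $z=j_\ell-\mu$. Then $\E[Pz]=0$, so
\[
Q_\ell=x^2+y^2,\qquad x^2:=\mu^t\bar P\mu=\mu^tp,\qquad y^2:=\E[z^tPz],
\]
with $x,y\geq0$. Using $\E[Pz]=0$ again,
\[
\bar j_\ell^{\,t}p=x^2+\E\big[z^tP(P^{-1}p-\mu)\big].
\]
By (\ref{eq:stable}),
\[
\E\big[(P^{-1}p-\mu)^tP(P^{-1}p-\mu)\big]=p^t(\E P^{-1})p-x^2\leq(\theta^2-1)x^2=\tfrac{16}{9}x^2 .
\]
The Cauchy--Schwarz inequality yields
$\bar j_\ell^{\,t}p\leq x^2+\frac43xy=\frac43(x^2+y^2)-\frac13(x-2y)^2\leq\frac43Q_\ell$.
\end{proof}

\subsection*{Appendix II.B: Proof of Theorem \ref{th:cov}}
Let $V=\sum_\ell\E|j_\ell|^2$ be the variance of $c^t\hb$, and let $F_\kappa=F(\kappa_1,\ldots,\kappa_L)$. Since $c$ is arbitrary and $\kappa_\ell\geq(\nu-4)/(\nu-2)$, (\ref{eq:main}) follows if we prove $V\leq F_\kappa$.

Differentiating the definition of $j_\ell$ gives
\[
g_\ell\,\frac{\partial j_\ell}{\partial g_\ell}=-(I-P_\ell)j_\ell .
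\]
Integration by parts against the density of $g_\ell$ gives the chi-square identity \cite{EM}
\[
(\nu_\ell-4)\,\E[g_\ell f]=\nu_\ell\,\E f+2\,\E\Big[g_\ell\frac{\partial f}{\partial g_\ell}\Big].
\]
We apply it to $f=|j_\ell|^2$ and to the coordinates of $j_\ell$. By (\ref{eq:integrable}), all terms are integrable and the boundary terms vanish. The result is
\begin{equation}
\E\big[g_\ell|j_\ell|^2\big]=\E|j_\ell|^2+2\delta_\ell Q_\ell,\qquad
\E[g_\ell j_\ell]=\kappa_\ell^{-1}\bar j_\ell+\delta_\ell p_\ell .
\label{eq:ibp}
\end{equation}

Let $a_\ell=\kappa_\ell B_\ell A(\kappa)^{-1}c$ be the optimal flow for the weights $\kappa$. Note that $\bar j$ is also a flow. Applying (\ref{eq:flow}) at $u=\kappa$ gives
\begin{equation}
\sum_\ell\kappa_\ell^{-1}a_\ell^t\bar j_\ell=F_\kappa,\qquad
\sum_\ell\kappa_\ell^{-1}|\bar j_\ell|^2=F_\kappa+\Delta,\qquad
\Delta:=\sum_\ell\kappa_\ell^{-1}|\bar j_\ell-a_\ell|^2 .
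\label{eq:pyth}
\end{equation}
We now compute $\E F$ in three ways, by inserting the flows $j$, $a$ and $\bar j$ in the first identity of (\ref{eq:flow}). With (\ref{eq:ibp}) and (\ref{eq:pyth}) this gives
\begin{align}
\E F&=V+2\sum_\ell\delta_\ell Q_\ell,\label{eq:e1}\\
\E F&=F_\kappa+\sum_\ell\delta_\ell\,a_\ell^tp_\ell,\label{eq:e2}\\
\E F&=F_\kappa+\Delta+\sum_\ell\delta_\ell\,\bar j_\ell^{\,t}p_\ell .\label{eq:e3}
\end{align}
Comparing (\ref{eq:e2}) with (\ref{eq:e3}) and using the Cauchy--Schwarz inequality,
\[
\Delta=\sum_\ell\delta_\ell(a_\ell-\bar j_\ell)^tp_\ell
\leq\Delta^{1/2}\Big(\sum_\ell\kappa_\ell\delta_\ell^2|p_\ell|^2\Big)^{1/2}.
\]
Here $|p_\ell|^2\leq\E|P_\ell j_\ell|^2\leq Q_\ell$ because $P_\ell^2\preceq P_\ell$, and $\kappa_\ell\delta_\ell=2/(\nu_\ell-2)\leq2/3$. Therefore $\Delta\leq\frac23\sum_\ell\delta_\ell Q_\ell$. Finally, (\ref{eq:e1}), (\ref{eq:e3}) and Lemma \ref{lem:lev} give
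\[
V=F_\kappa+\Delta+\sum_\ell\delta_\ell\big(\bar j_\ell^{\,t}p_\ell-2Q_\ell\big)
\leq F_\kappa+\Big(\frac23+\frac43-2\Big)\sum_\ell\delta_\ell Q_\ell=F_\kappa .
\]

For the statement on replication, note that the conditional variance of $c^t\hb$ equals
\[
c^tA(u)^{-1}\Big(\sum_\ell u_\ell^2\,\cI_\ell\Big)A(u)^{-1}c .
\]
With $N$ copies of every center, the strong law and $\E u_\ell=\E u_\ell^2=\kappa_\ell$ show that $N$ times this variance tends almost surely to $F_\kappa$. Fatou's lemma gives $\liminf NV\geq F_\kappa$, and we have just proved $NV\leq F_\kappa$. This completes the proof.

For the original weights with common $n$ and $\nu$, the strong law shows in the same way that the conditional variance divided by $c^t\hA^{-1}c$ tends to $\E u_\ell^2/\E u_\ell=n/(\nu-4)$. This proves (\ref{eq:under}).

\subsection*{Appendix II.C: Proof of Corollary \ref{cor}}
Let $c\neq0$, $F_0=c^t\cI^{-1}c$, and let the $w_\ell$ be arbitrary. Since $1/F$ is positive and concave in $u$, the function $F$ is convex in $u$. So $D_\ell=-\partial F/\partial u_\ell=|j_\ell|^2/u_\ell^2$ is nonincreasing in $u_\ell$. Apply (\ref{eq:cheb}) with $\varphi(u)=u$, conditionally on the other weights, and sum over $\ell$. Because $\sum_\ell u_\ell D_\ell=F$, we get the first of the following inequalities. The other two follow from the concavity of $F$ in $g$ and of $1/F$ in $u$:
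\begin{equation}
V\leq\max_\ell\frac{w_\ell}{\nu_\ell-4}\;\E F,\qquad
\E\frac{F}{F_0}\leq\max_\ell\frac{\nu_\ell}{w_\ell},\qquad
\E\frac{F_0}{F}\leq\max_\ell\frac{w_\ell}{\nu_\ell-2}.
\label{eq:crude}
\end{equation}
For $w_\ell=n_\ell$ this gives $V\leq\gamma F_0$. For the corrected weights, $V\leq\gamma F_0$ is Theorem \ref{th:cov}. By (\ref{eq:rep}), the cross-covariance of $\hb$ and $\hb_{\rm or}$ is $\cI^{-1}$, so $\Cov(\hb-\hb_{\rm or})=\Cov(\hb)-\cI^{-1}\preceq(\gamma-1)\cI^{-1}$.

If $\gamma\to1$, the last two bounds in (\ref{eq:crude}) are at most $1+o(1)$ for both choices of weights. Hence $\E(\sqrt{F/F_0}-\sqrt{F_0/F})^2\to0$, and $F/F_0\to1$ in probability. Since $c^t(\hb_{\rm or}-\beta)/\sqrt{F_0}$ is standard Gaussian, Slutsky's lemma finishes the proof.

\section*{Appendix III: Distribution of the Wald statistic}
Put $M=CA(u)^{-1}C^t$ and
\[
\Pi_\ell=u_\ell\,M^{-1/2}CA(u)^{-1}\,\cI_\ell\,A(u)^{-1}C^tM^{-1/2}.
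\]
These matrices are positive semidefinite and sum to the identity. Given $u$, the vector $M^{-1/2}C(\hb-\beta)$ is centered Gaussian with covariance $\sum_\ell u_\ell\Pi_\ell$. Therefore $W$ has the distribution of $R\chi^2_q$, where
\[
R=\sum_\ell(\omega^t\Pi_\ell\,\omega)\,u_\ell ,
\]
the vector $\omega$ is uniform on the unit sphere of $\mathbb{R}^q$, and $\omega$, $u$ and $\chi^2_q$ are independent.

\begin{lemma}
\label{lem:order}
If $\varphi\geq0$ is nondecreasing and convex, then $\E\varphi(R)\leq\max_\ell\E\varphi(u_\ell^*)$.
\end{lemma}

\begin{proof}
The variable $R$ is a convex combination of the $u_\ell$. By Jensen's inequality and averaging over $\omega$,
\[
\E[\varphi(R)\,|\,u]\leq\sum_\ell q^{-1}\operatorname{tr}(\Pi_\ell)\,\varphi(u_\ell)=\sum_\ell u_\ell D_\ell\,\varphi(u_\ell),
\qquad D_\ell:=\frac1q\frac{\partial}{\partial u_\ell}\log\det M^{-1}.
\]
By (\ref{eq:dual}), $M^{-1}$ is concave in $u$. Since $\log\det$ is concave and increasing, $\log\det M^{-1}$ is concave in $u$ too. So $D_\ell\geq0$ is nonincreasing in $u_\ell$. Apply (\ref{eq:cheb}) conditionally on the other weights, and use $\sum_\ell u_\ell D_\ell=1$.
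\end{proof}

\begin{proof}[Proof of Theorem \ref{th:int}]
Part (b) is Lemma \ref{lem:order} with $\varphi(r)=\E f(r\chi^2_q)$; if this is infinite for some $r$, the bound in (b) is infinite as well. Part (c) follows from the first two inequalities in (\ref{eq:crude}).

For (a), let $G(x)=\Prob(\chi^2_q>x)$ and $\tau(r)=G(qs/r)$, so that $\Prob(W/q>s)=\E\tau(R)$. The function $\tau$ is increasing but not convex, so we construct a convex majorant. For $q\leq2$ the chi-square density is decreasing, so $G$ is convex. Its perspective $r\mapsto r\tau(r)$ is then convex, and so is
\[
\varphi_0(r)=r\tau(r)-(r-1)\tau(1).
\]
We have $\varphi_0(r)-\tau(r)=(r-1)(\tau(r)-\tau(1))\geq0$. Define $\varphi(r)=\inf_{v\geq r}\varphi_0(v)$. This function is nondecreasing and convex, and $\tau\leq\varphi\leq\varphi_0$ because $\tau$ is increasing.

Write $m_\ell=\nu_\ell-4$. The variable $u_\ell^*\sim m_\ell/\chi^2_{m_\ell+2}$ has mean one, and its size-biased version is $m_\ell/\chi^2_{m_\ell}$. Hence
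\[
\E\varphi(u_\ell^*)\leq\E\varphi_0(u_\ell^*)=\E[u_\ell^*\tau(u_\ell^*)]
=\E\,G\big(qs\,\chi^2_{m_\ell}/m_\ell\big)=\Prob(F_{q,m_\ell}>s).
\]
This probability is nonincreasing in $m_\ell$. Indeed, $G$ is convex, and the mean of $m+1$ independent $\chi^2_1$ variables is the average of its leave-one-out means. Lemma \ref{lem:order} now gives $\E\tau(R)\leq\E\varphi(R)\leq\Prob(F_{q,\nu-4}>s)$.
\end{proof}

For the prior of Subsection \ref{sec:prior}, add an index $\ell=0$ with $B_0=\Lambda^{1/2}$, $e_0=-\Lambda^{1/2}\beta$ and $u_0=u_0^*=1$. Then (\ref{eq:rep}) holds again. The identities (\ref{eq:ibp}) are trivial for $\ell=0$, with $\kappa_0=1$ and $\delta_0=0$, and the proof of Lemma \ref{lem:lev} is unchanged with $u_0^+=u_0^-=1$. In (\ref{eq:crude}) the new index contributes the value one to each maximum. It does not affect the maximum in Lemma \ref{lem:order}, because $\varphi(1)\leq\E\varphi(u_\ell^*)$ by Jensen's inequality.

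\section*{Appendix IV: Lower bounds}
The upper bounds in Theorem \ref{th:low} follow from Theorem \ref{th:cov}. For the lower bounds take $d=1$, and let every center have $n=\nu+1$ observations with mean $\beta$. Put $t_\ell=\sigma_\ell^2/n$ and $\lambda_\ell=1/t_\ell$, so that $\cI=\sum_\ell\lambda_\ell$.

Draw the $t_\ell$ independently and uniformly from $[\eta,1]$. Let $(t,\lambda)$ denote the values for one center. By the strong law and bounded convergence,
\begin{equation}
L\,\E\,\cI^{-1}\to1/\E\lambda\qquad(L\to\infty).
\label{eq:lln}
\end{equation}
Write $\widetilde\E\,Y=\E[\lambda Y]/\E\lambda$. Under this tilted distribution $\log t$ is uniform on $[\log\eta,0]$, and the distribution of the data given $t$ is unchanged. Hence, as $\eta\to0$, both $t$ and $\eta/t$ tend to zero in tilted probability.

\subsection*{Appendix IV.A: Weighting rules}
A weighting rule is an average of the local means, with coefficients that sum to one and depend on $S_1,\ldots,S_L$. For one center let $T=S/n\sim t\chi^2_\nu$ and $\hat t=\E[t\,|\,T]$. Given $S_1,\ldots,S_L$, the mean squared error of the rule is at least $1/\sum_\ell\hat t_\ell^{-1}$. By Jensen's inequality its average risk is at least $1/(L\,\E\hat t^{-1})$. With (\ref{eq:lln}) we obtain
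\[
\frac1{\Gamma_{\rm wt}(\nu)}\leq\frac{\E\hat t^{-1}}{\E\lambda}=\widetilde\E\,\frac1{\varrho},\qquad
\varrho:=\E[t\,|\,T]\;\E[\lambda\,|\,T]\geq1 .
\]
The posterior distribution of $t/T$ shows that
\[
\varrho=\frac{J_1J_{-1}}{J_0^2},\qquad J_i=\int_{\eta/T}^{1/T}v^{\,i-\nu/2}e^{-1/(2v)}\,dv .
\]
As $\eta\to0$, the limits of integration tend to $0$ and $\infty$ in tilted probability. For $\nu\geq5$ the three integrals converge, and evaluating them gives $\varrho\to(\nu-2)/(\nu-4)$. For $\nu=3,4$ only $J_1$ diverges, so $\varrho\to\infty$. For $\nu=2$ and $\nu=1$, $\varrho$ is of order $T^{-1}/\log^2T$ and $T^{-1/2}$ respectively, and again $\varrho\to\infty$. Bounded convergence gives the lower bounds for $\Gamma_{\rm wt}$.

\subsection*{Appendix IV.B: Arbitrary estimators}
After a rotation and rescaling, the data of a center are $\beta(1,0,\ldots,0)^t+z$, with $z\sim\mathcal N(0,tI_n)$ given $t$. Averaging over $t$ gives a smooth location family. Put $U=|z|^2$ and $\hat\lambda=\E[\lambda\,|\,U]$. The score for $\beta$ is $z_1\hat\lambda$. By spherical symmetry, the Fisher information $i_\eta$ of one center satisfies
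\[
i_\eta=\frac1n\E[U\hat\lambda^2],\qquad \frac{i_\eta}{\E\lambda}=\frac1n\widetilde\E[U\hat\lambda].
\]
By the van Trees inequality \cite{GL}, any estimator has Bayes risk at least $1/(Li_\eta+i_0)$ under a smooth, compactly supported prior for $\beta$ with Fisher information $i_0$. Letting $i_0\to0$ and using (\ref{eq:lln}),
\[
\frac1{\Gamma_{\rm all}(\nu)}\leq\frac1n\widetilde\E[U\hat\lambda].
\]

Now $U\hat\lambda$ is the mean of the density proportional to $x^{n/2-2}e^{-x/2}$ on $[U,U/\eta]$. As $\eta\to0$ the endpoints tend to $0$ and $\infty$ in tilted probability, so this mean tends to $n-2$, also when $n=2$. After a shift by $U$, the ratio of this density to the $\chi^2_n$ density is nonincreasing. Hence $U\hat\lambda\leq U+n\leq U/t+n$, where $U/t\sim\chi^2_n$. This gives uniform integrability, and therefore
\[
\frac1{\Gamma_{\rm all}(\nu)}\leq\frac{n-2}{n}=\frac{\nu-1}{\nu+1}.
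\]
This completes the proof of Theorem \ref{th:low}.

\end{document}
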